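# Approximate Symmetrization of General Directed Graphs by Polynomial Node Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over an undirected graph, the local tracking errors form the gradient of a quadratic function, and many robust cooperative designs rest on this fact. This paper shows that constant node gains restore this property, up to any relative error $\varepsilon$, on every fixed directed graph rooted at the leader. For $N$ followers, the ratio of the largest to the smallest gain is $N^{O(1/\varepsilon)}$, whatever the edge weights. The gains are computed centrally in $O(N^3)$ operations. As a consequence, Riccati-based tracking of identical linear agents tolerates heterogeneous, nonlinear and time-varying sector-bounded actuators on directed graphs. The cost is optimal up to a constant in the exponent. Tolerating gain errors of a factor two and phase errors of $\pi/2-\theta$ at every node takes a gain ratio $\exp\Theta(\theta^{-1}\ln(1+\theta N))$ on the worst weighted graph, for large $N$ and $1/N\le\theta\le\pi/4$.

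## I. INTRODUCTION

In cooperative tracking, each follower acts on a weighted sum of its differences from its neighbors [2]. If $x$ collects the tracking errors, these sums form the vector $Hx$, where $H$ is the Laplacian matrix grounded at the leader. When the followers communicate over an undirected graph, $Hx$ is the gradient of $x^THx/2$. Any follower that moves at an acute angle to its own correction signal then decreases a common Lyapunov function, whatever the other followers do. Designs for uncertain heterogeneous agents, and adaptive observers for uncertain leaders [3], exploit this structure.

General directed graphs lack it. Diagonal Lyapunov functions are still available [4], [5], but they do not restore the lost robustness. On a long directed ring with equal gains, a small rotation of the correction signals causes instability; see [6] for consensus under rotations. Phase analysis [7], [8] measures the loss by the essential phase of the Laplacian matrix. Related failures in large networks are studied in [9].

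Wang, Zhang and Chen [1] proposed to repair the asymmetry by giving each follower its own gain $d_i$. Using the theorem of Fisher and Fuller [10], they choose $D=\operatorname{diag}(d_i)$ so that $DH$ has distinct positive eigenvalues. They obtain symmetric positive definite matrices $P$ and $W$ with
$$P=WDH,\tag{1}$$
and they suggest this equation as a general way of carrying undirected results over to directed graphs. Unequal controllers had earlier been used against string instability in platoons [11]. Graphs whose spectra are real without scaling are studied in [12].

Two questions decide how far this proposal reaches. The first is the size of the gains. The Fisher–Fuller argument makes each gain sufficiently small relative to the previous one, and [1] gives no bound. The second is the structure of $W$. In the undirected argument $W$ is diagonal, so the terms of different agents can be estimated separately. A full matrix $W$ mixes them, while a diagonal $W$ exists only for detailed balanced graphs.

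This paper keeps equation (1) but asks that $W$ be nearly diagonal instead of symmetric. Its contributions are as follows.

1. For every fixed graph rooted at the leader, (1) holds with $W$ diagonal up to relative error $\varepsilon$ and with gain ratio $N^{O(1/\varepsilon)}$ (Theorem 1). In particular, the spectrum of $DH$ lies in the sector $|\arg\lambda|\le\arcsin\varepsilon$. We know of no earlier polynomial bound, even for this spectral statement.
2. With these gains, Riccati-based tracking tolerates heterogeneous sector-bounded actuators (Theorem 2). Also, input–output bounds for a single follower pass to the whole network, in a weighted norm, with arbitrarily small loss (Theorem 3).
3. The worst-case gain ratio needed to come within $\theta$ of the undirected phase margin, under gain errors of a factor two, is determined up to a constant in the exponent (Theorem 4). It is polynomial in $N$ for fixed $\theta$ and exponential in $N$ for $\theta=1/N$. The lower bound covers all constant node gains, however stability is certified.

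As in [1], followers may scale their summed measurement but may not reweight individual edges. Unlike [1], we do not make the spectrum exactly real.

The construction borrows two ideas. Scaling a directed Laplacian to be diagonally dominant in both rows and columns, and forming a quadratic form from its triangular factors, are used in directed Laplacian solvers [13]. Selecting indices greedily by averaging a potential is in the spirit of [14].

Section II formulates the problem. Section III designs the gains, and Section IV applies them to tracking. Section V proves optimality, Section VI gives an example, and Section VII concludes.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Notations

The imaginary unit is $\imath$, the all-ones vector is $\mathbf 1$, the first unit vector is $\mathbf e_1$, and $\varrho$ denotes the spectral radius. The matrix $|X|$ has entries $|X_{ij}|$. The *spread* of a positive diagonal matrix $D$ is $\kappa(D)=\max_i d_i/\min_i d_i$.

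For $M=\operatorname{diag}(m_i)$ with $m_i>0$, let $\langle x,y\rangle_M=\sum_i m_ix_i^*y_i$. The associated vector and operator norms are written $\|\cdot\|_M$. The adjoint of a real matrix $X$ is $X^\dagger=M^{-1}X^TM$. If $|X|\le Y$ entrywise, then $\|X\|_M\le\|Y\|_M$.

When the $x_i$ are vectors, an $N\times N$ matrix $X$ acts as $X\otimes I$ and an agent matrix $S$ acts as $I\otimes S$. These two actions commute.

### B. Graph theory

The followers are $1,\dots,N$ and the leader is $0$. The weight $a_{ij}\ge0$ is positive when node $i$ receives from node $j$, and $a_{ii}=0$. Define $H=[h_{ij}]\in\mathbb R^{N\times N}$ by $h_{ii}=\sum_{j=0}^Na_{ij}$ and $h_{ij}=-a_{ij}$ for $j\ne i$.

**Assumption 1.** Every follower can be reached from the leader by a directed path.

A *balanced Laplacian* is an irreducible matrix with nonpositive off-diagonal entries and zero row and column sums. Its principal minors of order one less than its size are equal and positive. Its Schur complements onto two or more indices are again balanced Laplacians.

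### C. Matrix theory

Under Assumption 1, $H$ is a nonsingular $M$-matrix. Hence its principal minors are positive and $H^{-1}$ is entrywise nonnegative [15]. Put
$$\lambda_H=1/\varrho(H^{-1}),\qquad p=H^{-T}\mathbf 1,\qquad A=\operatorname{diag}(p)H .$$
All $p_i$ are positive. Let $A^R$ denote the Schur complement of $A$ onto a nonempty index set $R$.

**Lemma 1.** Under Assumption 1, $A^R$ has nonpositive off-diagonal entries and nonnegative row and column sums. Moreover, $\lambda_Hp_k\le A^R_{kk}\le h_{kk}p_k$ for $k\in R$.

*Proof.* The matrix $A$ has the stated signs, since $A\mathbf 1\ge0$ and $A^T\mathbf 1=\mathbf 1$. Eliminating $k$ replaces $A_{ij}$ by $A_{ij}-A_{ik}A_{kj}/A_{kk}\le A_{ij}$. It replaces the row sum $r_i$ by $r_i-A_{ik}r_k/A_{kk}\ge0$, and likewise for columns. Induction gives everything but the lower bound. For that bound, $(A^R)^{-1}=(A^{-1})_{RR}$ yields
$$1\le A^R_{kk}(A^{-1})_{kk}\le A^R_{kk}\,\varrho(H^{-1})/p_k.\qquad\blacksquare$$

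We also use Hurwitz's theorem: on a connected open subset of $\mathbb C^n$, a locally uniform limit of zero-free holomorphic functions is either zero-free or identically zero.

### D. Problem formulation

Write one tone of a harmonic leader as $\dot\eta_0=\imath\omega\eta_0$, with $\eta_0\in\mathbb C$. Consider the followers
$$\dot\eta_i=\imath\omega\eta_i+\delta_id_i\sum_{j=0}^Na_{ij}(\eta_j-\eta_i).\tag{2}$$
The unknown $\delta_i\in\mathbb C$ describes the gain and phase of the correction channel of node $i$. For $\omega=0$, (2) describes planar agents with compass errors.

**Definition 1.** Let $0<\theta<\pi/2$. A positive diagonal $D$ is *$\theta$-admissible* for $H$ if all eigenvalues of $\operatorname{diag}(\delta_i)DH$ have positive real parts whenever
$$\tfrac12\le|\delta_i|\le1,\qquad|\arg\delta_i|\le\tfrac\pi2-\theta,\qquad i=1,\dots,N.$$

This says exactly that (2) tracks the leader for all such errors. Some bound on the ratios $|\delta_i/\delta_j|$ is needed for the choice of $D$ to matter, since otherwise the errors could cancel it.

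If $H$ is symmetric, every $D$ is $\theta$-admissible for every $\theta$. Indeed, an eigenpair satisfies $\lambda x^*Hx=\sum_i\delta_id_i|(Hx)_i|^2$.

**Problem 1.** Determine
$$K(N,\theta)=\sup_H\ \inf\{\kappa(D):D\text{ is $\theta$-admissible for }H\},$$
where $H$ ranges over all weighted graphs with $N$ followers that satisfy Assumption 1.

## III. GAIN DESIGN AND ANALYSIS

### A. Gain design

The design performs Gaussian elimination on $A$ and assigns a weight $m_k$ to each node as it is eliminated. The order and the weights are chosen so that both triangular factors are close to the identity in $\|\cdot\|_M$.

Fix $0<\varepsilon\le1/2$ and let
$$q=\lceil18/\varepsilon\rceil,\qquad\sigma=6/q,\qquad b=\binom{N+q}{q}^4 .$$
The procedure maintains the set $R$ of remaining nodes, a scale $\mu>0$, and a symmetric entrywise nonnegative matrix $Z$ indexed by $R$. Initially $R=\{1,\dots,N\}$ and $Z=0$. The *load* of $k\in R$ is
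$$\Gamma_k=\sqrt{Z_{kk}/\mu}+\sum_{j\in R}Z_{kj}/\mu .$$

1. Set $\mu=\min_{j\in R}p_j$ and open the batch $J=\{j\in R:p_j<b\mu\}$.
2. Let $n=|J|$. Choose $k\in J$ of least load and set $m_k=2\mu$.
3. Let $R'=R\setminus\{k\}$ and $z=Z_{R'k}$. Define the vector $t_k$ by
$$t_{kj}=\frac{|A^R_{kj}|+|A^R_{jk}|}{2A^R_{kk}},\qquad j\in R'.$$
4. Update first $Z$ and then $\mu$:
$$Z\leftarrow Z_{R'R'}+\frac{zz^T}{\sigma^2\mu}+m_kt_kt_k^T,\qquad \mu\leftarrow\Big(\frac{n+q}{\max\{n-1,1\}}\Big)^2\mu.\tag{3}$$
5. Delete $k$ from $R$ and $J$. If $J$ is nonempty, go to step 2. Otherwise, if $R$ is nonempty, go to step 1.

Finally, multiply all $m_i$ by one constant so that the gains $d_i=p_i/m_i$ have minimum $1$. Each elimination takes $O(N^2)$ arithmetic operations, comparisons and square roots.

### B. A technical lemma

Let $T=[t_{kj}]$, with $t_{kj}=0$ unless $j$ is eliminated after $k$.

**Lemma 2.** Under Assumption 1, the procedure gives $\|T\|_M\le\sigma$ and $\kappa(D)\le b^2$.

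*Proof.* Over a batch of size $n_0$, the scale $\mu$ is multiplied by
$$\prod_{n=1}^{n_0}\Big(\frac{n+q}{\max\{n-1,1\}}\Big)^2=n_0^2\binom{n_0+q}{q}^2\le b .$$
Suppose a batch opens with $\mu=\mu_0$. The next one opens with $\mu\ge b\mu_0$, so $\mu$ never decreases. Within the batch, $p_k$ and $m_k/2$ both lie in $[\mu_0,b\mu_0]$. Hence $\kappa(D)\le b^2$.

Next we show that, each time step 2 is reached,
$$\sum_{j\in R}\Gamma_j\le n\sigma.\tag{4}$$
This holds initially. When it holds, the chosen node has $\Gamma_k\le\sigma$, so
$$Z_{kk}\le\sigma^2\mu,\qquad\mathbf 1^Tz\le\sigma\mu.\tag{5}$$
By Lemma 1, $\mathbf 1^Tt_k\le1$. Update $Z$ while keeping $\mu$ fixed. Since the square root is subadditive, the square-root terms of the total load grow by at most
$$\frac{\mathbf 1^Tz}{\sigma\mu}+\sqrt2\,\mathbf 1^Tt_k\le1+\sqrt2 .$$
The linear terms grow by at most
$$\frac{(\mathbf 1^Tz)^2}{\sigma^2\mu^2}+2(\mathbf 1^Tt_k)^2\le3 .$$
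The total load is now at most $n\sigma+6=(n+q)\sigma$. Multiplying $\mu$ by $\rho^2\ge1$ divides every load by at least $\rho$. After (3), the total load is therefore at most $\max\{n-1,1\}\sigma$. This proves (4) at the next step, including when a new batch opens.

Finally, we show that at every stage and for all $x\in\mathbb R^N$,
$$\sum_{k\notin R}m_k\big[(Tx)_k^2-\sigma^2x_k^2\big]\le x_R^TZx_R.\tag{6}$$
Initially both sides vanish. By (5) and $m_k=2\mu$,
$$\begin{aligned}x_R^TZx_R-\sigma^2m_kx_k^2&\le x_{R'}^TZ_{R'R'}x_{R'}+2x_kz^Tx_{R'}-\sigma^2\mu x_k^2\\&\le x_{R'}^TZ_{R'R'}x_{R'}+\frac{(z^Tx_{R'})^2}{\sigma^2\mu}.\end{aligned}$$
Adding $m_k(t_k^Tx_{R'})^2$ shows that (3) preserves (6). When $R$ is empty, (6) reads $\|Tx\|_M\le\sigma\|x\|_M$. The final rescaling of $M$ does not affect this inequality. $\blacksquare$

### C. The Lyapunov equation

**Theorem 1.** Under Assumption 1, let $0<\varepsilon\le1/2$ and $q=\lceil18/\varepsilon\rceil$. The designed gains satisfy
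$$1\le d_i\le\binom{N+q}{q}^8\le(N+1)^{8q},\tag{7}$$
and the following statements hold.

1. There is a factorization $DH=L\Lambda U$ with $\|L-I\|_M\le\varepsilon$, $\|U-I\|_M\le\varepsilon$ and $\Lambda=\operatorname{diag}(\lambda_i)$, where $\lambda_H\le\lambda_i\le d_ih_{ii}$.
2. There is a symmetric positive definite $P$ such that
$$P=M(I+E)DH,\qquad\|E\|_M\le\varepsilon,\tag{8}$$
$$x^TPx\le\frac{9}{4\lambda_H}\|DHx\|_M^2\quad\text{for all }x.\tag{9}$$
3. Every eigenvalue $\lambda$ of $DH$ satisfies $|\arg\lambda|\le\arcsin\varepsilon$.

*Proof.* Lemma 2 gives (7). Elimination in the chosen order gives $A=V^T\Pi U$, where $U$ and $V$ are unit upper triangular in that order and $\Pi$ is diagonal. If $R$ is the remaining set when $k$ is chosen, then
$$\Pi_{kk}=A^R_{kk},\qquad U_{kj}=A^R_{kj}/A^R_{kk},\qquad V_{kj}=A^R_{jk}/A^R_{kk}\qquad(j\in R).$$
Each of $|U-I|$, $|V-I|$ and $|U-V|$ is entrywise at most $2T$. By Lemma 2, the three matrices have norm at most $2\sigma\le2\varepsilon/3\le1/3$.

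Since $DH=M^{-1}A$, statement 1 holds with $L=V^\dagger$ and $\Lambda=M^{-1}\Pi$. The bounds on $\lambda_i$ come from Lemma 1.

Take $P=U^T\Pi U$. Then
$$P=MU^\dagger\Lambda U=MU^\dagger L^{-1}DH .$$
Thus (8) holds with $E=(U-V)^\dagger L^{-1}$, because $\|L^{-1}\|_M\le3/2$ gives $\|E\|_M\le3\sigma\le\varepsilon$. Moreover,
$$x^TPx=\langle Ux,\Lambda Ux\rangle_M\le\lambda_H^{-1}\|\Lambda Ux\|_M^2=\lambda_H^{-1}\|L^{-1}DHx\|_M^2,$$
which gives (9).

For an eigenpair of $DH$, put $e=DHx=\lambda x$. By (8), $\lambda x^*Px=\langle(I+E)e,e\rangle_M$. This number is within $\varepsilon\|e\|_M^2$ of $\|e\|_M^2$, and statement 3 follows. $\blacksquare$

**Remark 1.** Equation (8) is (1) with $W=M(I+E)$. It says that the measured signal $DHx$ is the gradient of $x^TPx/2$ in a diagonal metric, up to relative error $\varepsilon$. It also gives
$$PDH+H^TDP\ge2(1-\varepsilon)H^TDMDH>0,$$
which is the other Lyapunov relation in [1, Lemma 4].

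## IV. DISTRIBUTED CONTROLLER DESIGN

Consider the leader $\dot x_0=Sx_0$ and the followers
$$\dot x_i=Sx_i+Bf_i(t,u_i),\tag{10}$$
with $(S,B)$ stabilizable. The actuator maps $f_i$ are unknown and may all differ.

**Assumption 2.** Each $f_i$ is measurable in $t$ and continuous in $u$. For some known $\alpha\in(0,1]$,
$$u^Tf_i(t,u)\ge\alpha\|u\|^2,\qquad\|f_i(t,u)\|\le\|u\| .$$

By stabilizability, there are a symmetric $X>0$ and a number $\beta>0$ with
$$XS+S^TX-XBB^TX\le-\beta X.$$
The control law is
$$u_i=c\,d_iB^TX\sum_{j=0}^Na_{ij}(x_j-x_i).\tag{11}$$
Write $\tilde x_i=x_i-x_0$.

**Theorem 2.** Under Assumptions 1 and 2, take the gains of Theorem 1 with $\varepsilon=\alpha/2$, and let $c\ge9/(4\alpha\lambda_H)$. Then along every solution of (10) and (11), $\tilde x$ tends to zero exponentially with rate at least $\beta/2$.

*Proof.* Let $\mathcal V=\tilde x^T(P\otimes X)\tilde x$, $y=B^TX\tilde x$ and $e=DHy$. Then $u=-ce$. With $f$ the stacked actuator outputs,
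$$\dot{\mathcal V}\le-\beta\mathcal V+y^TPy+2y^TPf .$$
Since $M$ is diagonal, Assumption 2 can be applied node by node in (8):
$$y^TPf=\langle e,f\rangle_M+\langle Ee,f\rangle_M\le-c(\alpha-\varepsilon)\|e\|_M^2 .$$
Together with (9), this gives $\dot{\mathcal V}\le-\beta\mathcal V$. $\blacksquare$

For an undirected graph, the same computation with $P=H$ and $D=I$ requires $c\ge1/(2\alpha\lambda_H)$. The directed design therefore keeps the same uncertainty class and decay rate.

The factorization also handles time-varying agents and dynamic uncertainty. Consider the error system
$$\dot{\tilde x}_i=S(t)\tilde x_i+B(t)\big(w_i-\Delta_i(e_i)\big),\qquad e=DHC(t)\tilde x,\tag{12}$$
with locally bounded measurable coefficients. Here $w_i$ is a disturbance, which may include an unknown input of the leader. Let $\|\cdot\|_\tau$ be the $L_2[0,\tau]$ norm, and let $\|\cdot\|_{M,\tau}$ be its weighted version.

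**Theorem 3.** Under Assumption 1, take $D$, $M$ and $\lambda_i$ from Theorem 1. Suppose the operators $\Delta_i$ satisfy $\Delta_i(0)=0$ and $\|\Delta_i(v)-\Delta_i(v')\|_\tau\le\|v-v'\|_\tau$ for all $\tau$. Suppose also that each single-follower loop
$$\dot\xi=S(t)\xi+B(t)\big(w-\Delta_i(v)\big),\qquad v=\lambda_iC(t)\xi,$$
satisfies $\|v\|_\tau\le\gamma\|w\|_\tau+\gamma_0\|\xi(0)\|$ for all inputs, initial states and $\tau$. If $3\varepsilon\gamma<1$, then every solution of (12) on $[0,\tau]$ satisfies
$$\|e\|_{M,\tau}\le\frac{(1+\varepsilon)^2}{1-3\varepsilon\gamma}\big(\gamma\|w\|_{M,\tau}+\gamma_0\|\tilde x(0)\|_M\big).$$

*Proof.* Put $\xi=U\tilde x$ and $v=\Lambda C\xi$, so that $e=Lv$. The components of $\xi$ solve the single-follower loops with the stacked input
$$\hat w=Uw+\big(\Delta(v)-\Delta(Lv)\big)+(I-U)\Delta(Lv).$$
This input satisfies
$$\|\hat w\|_{M,\tau}\le(1+\varepsilon)\|w\|_{M,\tau}+3\varepsilon\|v\|_{M,\tau}.$$
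The hypothesis and Minkowski's inequality give
$$\|v\|_{M,\tau}\le\gamma\|\hat w\|_{M,\tau}+\gamma_0(1+\varepsilon)\|\tilde x(0)\|_M.$$
Solving for $\|v\|_{M,\tau}$ and using $\|L\|_M\le1+\varepsilon$ completes the proof. $\blacksquare$

## V. OPTIMALITY OF THE GAINS

### A. Some technical lemmas

In the *unit ring*, follower $i$ receives from follower $i-1$ modulo $N$, follower $N$ also receives from the leader, and all weights are $1$.

**Lemma 3.** Along any sequence of unit rings with $N\to\infty$ and $\kappa(D)=o(N)$, the largest argument of an eigenvalue of $DH$ tends to $\pi/2$.

*Proof.* Put $r_N=2d_N$ and $r_i=d_i$ for $i<N$. The eigenvalues solve $\prod_i(1-\lambda/r_i)=1/2$. Rescale $D$ so that $\sum_i1/r_i=1$. Then $\max_i1/r_i\to0$, so the product tends to $e^{-\lambda}$ locally uniformly. By Hurwitz's theorem, there are eigenvalues approaching $\ln2+2\pi k\imath$ for each integer $k$. All eigenvalues have positive real parts, because $DH$ is a nonsingular $M$-matrix. $\blacksquare$

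A different graph is needed to obtain the exponent $1/\theta$. In any dimension, let
$$\Omega=\{s:\ 0<\arg s_i<\pi-2\theta,\ \ 0<|s_i|<2|s_j|\ \text{ for all }i,j\}.$$
This is an open cone. It is connected because it is convex in the coordinates $\ln s_i$.

Call a positive vector $m$ *feasible* for a matrix $Y$ if $\det(Y+\operatorname{diag}(m_is_i))$ has no zero in $\Omega$. Call $Y$ *$Q$-hard* if every feasible $m$ satisfies $\sum_im_i>Q\min_im_i$. Both notions are unchanged when $Y$ or $m$ is multiplied by a positive number.

**Lemma 4.** If $D$ is $\theta$-admissible for $H$, then $m_i=1/d_i$ is feasible for $H$.

*Proof.* Suppose $(DH+\operatorname{diag}(s_i))x=0$ with $s\in\Omega$ and $x\ne0$. Let $\nu=e^{\imath(\pi/2-\theta)}\min_i|s_i|$ and $\delta_i=\nu/s_i$. These $\delta_i$ are allowed in Definition 1. But $\operatorname{diag}(\delta_i)DHx=-\nu x$ and $\operatorname{Re}\nu>0$, a contradiction. $\blacksquare$

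**Lemma 5.** Let $h\ge0$ and $n$ be integers with $5000(h+1)\le n\le1/(200\theta)$. There is a balanced Laplacian of size $10^hn$ that is $\exp((h+1)n/200)$-hard.

*Proof.* See Appendix A.

**Lemma 6.** Let $Y_1$ and $Y_2$ be balanced Laplacians of sizes $n_1$ and $n_2$ that are $Q_1$-hard and $Q_2$-hard, respectively.

1. There is a $Q_1Q_2$-hard balanced Laplacian of size $n_1n_2$.
2. The matrix $Y_1+\chi\mathbf e_1\mathbf e_1^T$ is $Q_1$-hard for all sufficiently small $\chi>0$.

*Proof.* See Appendix B.

### B. The optimal order

**Theorem 4.** There are absolute positive constants $c_1$, $c_2$ and $N_0$ such that, for $N\ge N_0$ and $1/N\le\theta\le\pi/4$,
$$\frac{c_1}{\theta}\ln(1+\theta N)\le\ln K(N,\theta)\le\frac{c_2}{\theta}\ln(1+\theta N).$$

*Proof.* For the upper bound, apply Theorem 1 with $\varepsilon=\frac14\sin\theta$. Let $\Delta=\operatorname{diag}(\delta_i)$ be as in Definition 1, so that $\operatorname{Re}\delta_i\ge2\varepsilon$. If $\Delta DHx=\lambda x$ with $x\ne0$, put $e=DHx$. Then
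$$(\operatorname{Re}\lambda)\,x^*Px=\operatorname{Re}\langle(I+E)e,\Delta e\rangle_M\ge\varepsilon\|e\|_M^2>0.\tag{13}$$
Thus $D$ is $\theta$-admissible. By (7),
$$\ln\kappa(D)\le8q\big(1+\ln(1+N/q)\big).$$
Since $q$ is of order $1/\theta$ and $\theta N\ge1$, the upper bound follows.

For the lower bound, let $n=\lfloor1/(200\theta)\rfloor$. Choose an absolute $\theta_0>0$ such that $n\ge5000(1+\log_{10}n)$ whenever $\theta\le\theta_0$.

Suppose first that $\theta\ge\theta_0$. Taking all $\delta_i$ equal shows that an admissible $D$ confines the spectrum of $DH$ to $|\arg\lambda|\le\pi/4$. Lemma 3 then gives $K(N,\theta)\ge\sqrt N$ for large $N$, which suffices.

Now let $\theta<\theta_0$. Any $Q$-hard balanced Laplacian of size $N'\le N$ gives
$$K(N,\theta)\ge Q/N'.\tag{14}$$
To see this, attach the leader by Lemma 6, and let $N-N'$ further followers receive only from the leader. An admissible $D$ restricts to an admissible matrix on the first $N'$ nodes, and Lemma 4 gives (14).

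Apply Lemma 5 with $h=\lfloor\log_{10}\min\{N/n,n\}\rfloor$. The resulting Laplacian has size $N_1\le\min\{N,n^2\}$ and hardness $Q_1$. Since $n\ge5000$,
$$\ln(Q_1/N_1)\ge(h+1)\big(n/200-\ln n\big)\ge(h+1)n/400 .$$
If $N\le n^2$, then
$$h+1\ge\log_{10}(N/n)\ge\log_{10}(1+\theta N),$$
and (14) finishes the proof.

If $N>n^2$, then $h+1\ge\log_{10}n$. Use Lemma 6 to combine $k=\lfloor\ln N/(2\ln n)\rfloor$ copies. The size is $N_1^k\le N$, and $k\ge\ln N/(4\ln n)$. Hence
$$\ln K(N,\theta)\ge\frac{k(h+1)n}{400}\ge\frac{n\log_{10}N}{1600},$$
which has the required order. $\blacksquare$

**Remark 2.** Inequality (13) uses only (8). So for large $N$ and $1/N\le\varepsilon\le1/6$, no design achieving (8) on all graphs can improve the binomial bound in (7) by more than a constant factor in the exponent.

## VI. AN EXAMPLE

The constants in Theorem 1 are not optimized, and particular graphs allow much smaller exponents. Consider the unit ring with $N=2^h$. Let $\nu(i)$ be the exponent of $2$ in $i$, and take
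$$m_i=64^{\nu(i)},\qquad d_i=1/m_i,$$
so that $\kappa(D)=N^6$.

Factor $H=V^T\Pi U$ by eliminating nodes in order of increasing $\nu$. Each elimination leaves a shorter unit ring. For $k\ne N$, row $k$ of $U-I$ has a single entry $-1$, in column $k-2^{\nu(k)}$ modulo $N$. The same holds for $V-I$, with column $k+2^{\nu(k)}$.

In each of these matrices, column $j$ receives at most one entry from each level below $\nu(j)$, and no others. Both matrices therefore have squared norm at most $\sum_{l\ge1}64^{-l}=1/63$. As in the proof of Theorem 1, (8) holds with
$$\|E\|_M\le\frac{2}{\sqrt{63}-1}<0.29 .$$

Let $|\delta_i(t)|=1$ and $|\arg\delta_i(t)|\le70^\circ$ in (2). Since $\cos70^\circ>0.34$, the tracking error satisfies
$$\tfrac{d}{dt}\,x^*Px\le-0.1\,\|DHx\|_M^2 .$$
These rings thus tolerate arbitrary time-varying phase errors of up to $70^\circ$ at every node. With equal gains, the tolerable phase error tends to zero by Lemma 3.

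## VII. CONCLUSION

Node gains of polynomial spread make any fixed leader-rooted directed network an approximate gradient system, to any fixed accuracy. Undirected Lyapunov arguments that tolerate a small relative error in the gradient then apply to it. The exponent grows as the inverse of the accuracy, and this growth is unavoidable on weighted graphs.

The gains are computed from the whole graph. This paper does not settle whether they can be tuned from local measurements alone, or whether polynomial spread can always make the spectrum exactly real.

## APPENDIX A: PROOF OF LEMMA 5

The graph is a tree of directed rings. We show that too many nodes with similar $m_k$ create a rotating wave, which violates feasibility. This limits how fast each ring responds to a change of time scale, and the resulting delays add up over the levels of the tree.

**Step 1: The graph.** Take a rooted tree of *hubs* with levels $0,\dots,h$, where the root has level $h$. Each hub of positive level has ten hubs as children. Each hub of level $0$ has $n$ children, called *ports*.

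Join each hub of level $\ell$ and its children in a directed ring with edge weights $4^\ell n$. Join each port to its own *agent* by unit edges in both directions. The Laplacian $\hat Y$ of this graph is balanced. Let $Y$ be its Schur complement onto the $10^hn$ agents.

Add $t_k\in\mathbb C$ to the diagonal entry of each agent $k$, and label each port by its agent. For ports $k$ and hubs $v$, define recursively
$$\varphi_k=1+\frac{t_k}{n(1+t_k)},\qquad F_v=\prod_{c\text{ child of }v}\varphi_c,\qquad\varphi_v=\frac54-\frac1{4F_v}.\tag{A.1}$$
If these numbers are finite and nonzero and $F_{\rm root}=1$, then $Y+\operatorname{diag}(t_k)$ is singular.

To see this, set $x_{\rm root}=1$. Along each ring, let $x_c$ be the value at the predecessor of the child $c$, divided by $\varphi_c$. Give agent $k$ the value of its port divided by $1+t_k$. The last child of $v$ then has the value $x_v/F_v$. By (A.1), every row of the modified $\hat Y$ other than the root row annihilates $x$. The root row does so because $F_{\rm root}=1$. The eliminated block of $\hat Y$ is nonsingular, so singularity passes to the Schur complement.

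**Step 2: The real response.** Fix a feasible $m$ and put $\tau_k=-\ln m_k$. For real $\tau$, write $\bar\varphi$ and $\bar F$ for the values of (A.1) at $t_k=m_ke^\tau$. Put
$$y_k=\frac{e^{\tau-\tau_k}}{1+e^{\tau-\tau_k}},\qquad g_v(\tau)=\ln\bar F_v .$$
All $\bar\varphi$ are at least $1$, and $1\le\bar F_v\le\max\{e,(5/4)^{10}\}<10$. Differentiation in $\tau$ gives
$$g_v'=\sum_{k\text{ below }v}c_{kv}\,y_k',\qquad c_{kv}=\frac1{n+y_k}\prod_u\frac1{5\bar F_u-1},\tag{A.2}$$
where $u$ runs over the hubs strictly between $k$ and $v$ in the tree.

Call $k$ *active* at $\tau$ if $|\tau-\tau_k|\le1/4$. Let $a_v(\tau)$ be the sum of $c_{kv}(\tau)$ over the active $k$ below $v$. Then $a_v=\sum_cb_c$, where $c$ runs over the children of $v$ and
$$b_k=\frac{\mathbf 1\{k\text{ active}\}}{n+y_k}\ \text{ for ports},\qquad b_u=\frac{a_u}{5\bar F_u-1}\ \text{ for hubs}.$$

**Step 3: Feasibility implies $a_v(\tau)\le4/n$ for all $v$ and $\tau$.** Suppose not, and at some $\tau$ take a violating hub $v$ of least level. Every child of $v$ has $b_c\le1/n$.

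At least three children have $b_c\ge1/(4n)$. At level $0$, any three active ports will do. At a higher level, the eight smallest $b_c$ sum to more than $2/n$.

We change only the active agents below these three children. Let $F_v^*$ be the value of $F_v$ that makes $F_{\rm root}=1$ when everything outside the subtree of $v$ is unchanged. We claim that $F_v^*\in(1/5,1]$. This holds at the root. If it holds at a hub, the factor required of the next hub on the path to $v$ is some $\varphi^*\in(0,1]$. That hub then needs $F^*=1/(5-4\varphi^*)\in(1/5,1]$, which proves the claim.

Consequently $\rho=F_v^*/\bar F_v\in(1/50,1]$. Let
$$\zeta=\rho^{1/3}e^{2\pi\imath/3}-1,\qquad z_c=b_c/\zeta$$
for the three chosen children. Since $1\le|\zeta|^2\le3$ and $\operatorname{Im}\zeta\ge\sqrt3/8$,
$$|z_c|\le\frac1n,\qquad\operatorname{Im}z_c\le-\frac1{60n}.\tag{A.3}$$
Because $(1+\zeta)^3=\rho$, singularity follows if we can realize $\varphi_c=\bar\varphi_c(1+b_c/z_c)$ for these children.

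A target of this form can be passed down the tree. For nonreal $z$, (A.1) gives
$$F_u=\bar F_u\Big(1+\frac{a_u}{z-a_u}\Big)\quad\Longrightarrow\quad\varphi_u=\bar\varphi_u\Big(1+\frac{b_u}z\Big).$$
If the children of $u$ have weights $b_1,b_2,\dots$, telescoping gives
$$1+\frac{a_u}{z-a_u}=\prod_i\Big(1+\frac{b_i}{z_i}\Big),\qquad z_i=z-a_u+\sum_{l<i}b_l .$$
So each child receives a target of the same form, with $z$ shifted by a real number of size at most $a_u\le4/n$. Children with $b_i=0$ are left unchanged.

After at most $h$ such shifts, each active port below a chosen child has a parameter $z$ with
$$|z|\le\frac{4h+1}{n}\le\frac1{20},\qquad\operatorname{Im}z\le-\frac1{60n}.$$
The target $\varphi_k=\bar\varphi_k(1+b_k/z)$ is met by
$$t_k=-\frac{1+y_kz}{1+(y_k-1)z},\qquad\text{for which}\qquad\ln(-t_k)=\int_{y_k-1}^{y_k}\frac{z\,du}{1+uz}.$$
It follows that
$$|\ln(-t_k)|\le\tfrac1{19},\qquad\arg(-t_k)\le0.9\operatorname{Im}z<-\frac1{100n}\le-2\theta .$$
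Since $1/4+1/19<\frac12\ln2$, each changed variable $s_k=t_k/m_k$ lies in
$$\Omega_\tau=\{s\in\mathbb C:\ 0<\arg s<\pi-2\theta,\ \ |\ln|s|-\tau|<\tfrac12\ln2\}.$$
The unchanged variables equal $e^\tau$. All quantities in (A.1) are finite and nonzero, so $\det(Y+\operatorname{diag}(m_ks_k))=0$ by Step 1.

Now regard this determinant as a polynomial in the changed variables. It is a limit of polynomials that are zero-free on the product of copies of $\Omega_\tau$, as we see by letting the unchanged variables approach $e^\tau$ from within $\Omega_\tau$. It is not identically zero, since positive $s_k$ give a strictly diagonally dominant matrix. By Hurwitz's theorem it is zero-free there, a contradiction.

**Step 4: $0<g_v'\le44/n$ for all $v$.** Positivity is clear from (A.2). For the upper bound, use induction on the level. The bound at lower levels gives
$$|(\ln c_{kv})'|\le\frac1{4n}+\frac54\cdot\frac{44h}n\le\frac12 .$$
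Given $\tau$, choose for each $k$ an integer $j$ such that $k$ is active at $\tau+j/2$. Then
$$c_{kv}(\tau)\le e^{|j|/4}c_{kv}(\tau+j/2),\qquad y_k'(\tau)\le e^{-|\tau-\tau_k|}\le e^{1/4-|j|/2}.$$
By (A.2) and Step 3,
$$g_v'(\tau)\le e^{1/4}\sum_{j\in\mathbb Z}e^{-|j|/4}a_v(\tau+j/2)\le\frac{44}n .$$

**Step 5: The delays add up.** At a hub of positive level,
$$g_v=\sum_c\psi(g_c),\qquad\psi(g)=\ln\big(\tfrac54-\tfrac14e^{-g}\big).$$
The function $\psi$ is increasing, $\psi(g)\le g/4$ for $g\ge0$, and $\psi(1/4)>1/20$. In particular, $g_v\le1/2$ forces $g_c<1/4$ for some child $c$.

Let $\tau_-$ and $\tau_+$ be the least and greatest $\tau_k$. At level $0$, Bernoulli's inequality gives
$$g_v(\tau_++1)\ge\ln\Big(1+\frac e{1+e}\Big)>\frac12 .$$
By induction, $g_v(\tau_++1)>1/2$ at every hub. Also $g_{\rm root}(\tau)\le(5/2)^he^{\tau-\tau_-}$, so $g_{\rm root}(\tau_--h-2)<1/4$.

By Step 4, any $g_v$ needs an interval of length at least $n/176$ to rise from $1/4$ to $1/2$. Start at $\tau_--h-2$ and increase $\tau$ until $g_{\rm root}=1/2$. Then pass to a child with $g_c<1/4$, and repeat down to level $0$. All $h+1$ rises end before $\tau_++1$. Therefore
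$$\ln\frac{\max_km_k}{\min_km_k}=\tau_+-\tau_-\ge\frac{(h+1)n}{176}-h-3\ge\frac{(h+1)n}{200}.$$
Since $\sum_km_k>\max_km_k$, the lemma follows. $\blacksquare$

## APPENDIX B: PROOF OF LEMMA 6

For $\chi>0$, the matrix
$$Y_\chi=I_{n_2}\otimes Y_1+\chi\,Y_2\otimes\mathbf e_1\mathbf e_1^T$$
is a balanced Laplacian. Suppose it fails to be $Q_1Q_2$-hard along a sequence $\chi\to0$. Then there are feasible vectors with sum $1$ and all entries at least $1/(Q_1Q_2)$. Pass to a subsequence along which they converge to $m$. Let $m^{(1)},\dots,m^{(n_2)}$ be the blocks of $m$, and let $\bar m_1,\dots,\bar m_{n_2}$ be their sums.

First, the determinants that define feasibility converge locally uniformly to
$$\prod_a\det\big(Y_1+\operatorname{diag}(m^{(a)}_ks^{(a)}_k)\big).$$
This polynomial is not identically zero, so it is zero-free on $\Omega$ by Hurwitz's theorem. Taking the same $s$ in every block shows that each $m^{(a)}$ is feasible for $Y_1$.

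Second, set all variables in block $a$ equal to $\chi s_a$. The diagonal cofactors of $Y_1$ are equal and positive. Hence the Schur complement of $Y_1+t\operatorname{diag}(m^{(a)})$ onto its first node is $t\bar m_a+O(t^2)$, uniformly for bounded $m^{(a)}$. The determinants divided by $\chi^{n_2}$ therefore converge locally uniformly to a positive multiple of
$$\det\big(Y_2+\operatorname{diag}(\bar m_as_a)\big).$$
By Hurwitz's theorem, $\bar m$ is feasible for $Y_2$.

Some block thus has sum less than $1/Q_2$, and some entry of that block is less than $1/(Q_1Q_2)$. This contradiction proves statement 1.

For statement 2, suppose that hardness fails along a sequence $\chi\to0$. Normalize the offending feasible vectors to have sum $1$, so that their entries are at least $1/Q_1$. By Hurwitz's theorem, any limit point is feasible for $Y_1$. This contradicts the hardness of $Y_1$. $\blacksquare$

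## REFERENCES

[1] S. Wang, H. Zhang, and Z. Chen, "Adaptive cooperative tracking and parameter estimation of an uncertain leader over general directed graphs," arXiv:2003.10622.

[2] Y. Su and J. Huang, "Cooperative output regulation of linear multi-agent systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[3] S. Wang and J. Huang, "Adaptive leader-following consensus for multiple Euler–Lagrange systems with an uncertain leader system," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 30, 2019.

[4] H. Zhang, Z. Li, Z. Qu, and F. L. Lewis, "On constructing Lyapunov functions for multi-agent systems," *Automatica*, vol. 58, 2015.

[5] Z. Li, G. Wen, Z. Duan, and W. Ren, "Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs," arXiv:1312.7377.

[6] W. Ren, "Collective motion from consensus with Cartesian coordinate coupling," *IEEE Trans. Autom. Control*, vol. 54, 2009.

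[7] D. Wang, W. Chen, and L. Qiu, "Synchronization of diverse agents via phase analysis," arXiv:2211.04261.

[8] L. Qiu, D. Wang, X. Mao, and W. Chen, "On the phases of a semi-sectorial matrix," arXiv:2205.07607.

[9] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708.

[10] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.*, vol. 54, 1958.

[11] M. E. Khatir and E. J. Davison, "Decentralized control of a large platoon of vehicles using non-identical controllers," in *Proc. American Control Conf.*, 2004.

[12] T. Yu, S. Wang, M. Xue, Y. Song, and D. J. Hill, "On directed graphs with real Laplacian spectra," arXiv:2508.05150.

[13] M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford, "Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations," in *Proc. IEEE FOCS*, 2018.

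[14] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[15] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.
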